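\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ber}[1]{\mathfrak{b}(#1)}
\newcommand{\gau}[1]{\mathfrak{g}(#1)}
\newcommand{\bs}{\mathfrak{b}_*}
\newcommand{\gs}{\mathfrak{g}_*}
\newcommand{\Rem}{\mathsf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Staircase of Optimal Remainders in the Chain Rule\\ for Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cF$ be a class of $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$, and let $T\subset[0,1]^n$. The chain rule of Chu and Raginsky bounds the Rademacher complexity $\ber{\cF(T)}$ by a multiple of $\ber{T}$ plus $O(\sqrt n)$. We determine how far $\ber{T}$ can be traded for the smaller quantity $\sup_{f\in\cF}\ber{f(T)}$. If these two quantities have coefficients $a\in[0,1)$ and $c\ge0$, the best remainder has exact order $n^{2^m/(2^{m+1}-1)}$, where $m=\lfloor c/(1-a)\rfloor$. In particular, it is never $O(\sqrt n)$. The lower bound comes from a multilevel construction that also works for functions of several variables. The matching upper bound, for one variable, comes from a deviation inequality for the difference of two Bernoulli suprema.
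\end{abstract}

\section{Introduction}

Many hypothesis classes in learning theory consist of an inner predictor followed by a Lipschitz function, such as a link, an activation or a loss. When the outer function is fixed, the resulting class may be much simpler than the inner one, because the outer function can discard most of what its argument contains. Suppose we know that the Rademacher complexity \cite{BM} is small for every admissible outer function. We ask what this implies when the outer function is chosen from the data as well.

Let $(\eps_{ji})$ be independent uniform signs. For $T\subset\Real^{k\times n}$, write
\[
 \ber{T}:=\E\sup_{t\in T}\sum_{i=1}^n\sum_{j=1}^k\eps_{ji}t_{ji},
\]
and let $\gau{T}$ be the same quantity with standard Gaussian variables in place of signs. Denote by $\cL_k$ the set of all $f:[0,1]^k\to[-1,1]$ that are $1$-Lipschitz for the Euclidean norm. If $t$ has columns $t_1,\dots,t_n\in[0,1]^k$, put $f(t):=(f(t_i))_{i\le n}$. For $\cF\subset\cL_k$, put $\cF(T):=\{f(t):f\in\cF,\ t\in T\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve universal constants unless a subscript indicates a dependence.

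Building on Maurer's Gaussian chain rule \cite{M14}, Chu and Raginsky \cite[Theorem~2]{CR} proved that
\begin{equation}\label{eq:CR}
 \ber{\cF(T)}\le C\,\ber{T}+C_k\,r_{n,k},\qquad
 r_{n,k}=\begin{cases}\sqrt n,&k=1,\\ \sqrt n\log n,&k=2,\\ n^{1-1/k},&k>2.\end{cases}
\end{equation}
For $k=1$, this removed a factor $\log^{3/2}n$ from a bound of Golowich, Rakhlin and Shamir \cite{GRS}. The first term in \eqref{eq:CR} is what the contraction principle \cite{LT,M16} gives as an upper bound for
\[
 \bs(\cF,T):=\sup_{f\in\cF}\ber{f(T)}.
\]
On the other hand, $\bs(\cF,T)$ is a lower bound for $\ber{\cF(T)}$. One would therefore like to replace $\ber{T}$ in \eqref{eq:CR} by $\bs(\cF,T)$, wholly or in part. The cost of doing so is the optimal remainder
\[
 \Rem_{n,k}(a,c):=\sup_{\cF,T}\big\{\ber{\cF(T)}-a\,\ber{T}-c\,\bs(\cF,T)\big\}.
\]
The supremum runs over nonempty finite\footnote{All our examples are finite, and our upper bounds on $\ber{\cF(T)}$ pass to countable sets by monotone convergence.} sets $\cF\subset\cL_k$ and $T\subset[0,1]^{k\times n}$. Our main result determines its order for $k=1$.

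\begin{theorem}\label{thm:main}
Let $0\le a<1$ and $c\ge0$, and put $m=\lfloor c/(1-a)\rfloor$. Then, for all $n\ge1$,
\[
 \Rem_{n,1}(a,c)\asymp_{a,c}n^{\alpha_m},\qquad \alpha_m:=\frac{2^m}{2^{m+1}-1}.
\]
\end{theorem}

For instance, the best remainder in a bound of the form $\ber{\cF(T)}\le c\,\bs(\cF,T)+\text{remainder}$ is as follows:
\[
\begin{array}{c|ccccc}
 c&[0,1)&[1,2)&[2,3)&[3,4)&\cdots\\ \hline
 \text{remainder}&n&n^{2/3}&n^{4/7}&n^{8/15}&\cdots\rule{0pt}{2.6ex}
\end{array}
\]
In the $(a,c)$ plane, the exponent jumps across the lines $c=m(1-a)$, all of which meet at $(1,0)$. For $a\ge1$, the remainder is $O(\sqrt n\log 2n)$ by Lemma~\ref{lem:one} below. As soon as $a<1$, it exceeds $\sqrt n$ by a power of $n$, however large the constant $c$ is. The same obstruction appears for every $k$.

\begin{theorem}\label{thm:k}
Let $k\ge1$, and let $a,c,m$ be as in Theorem~\ref{thm:main}. Then, for all $n\ge1$,
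\[
 \Rem_{n,k}(a,c)\gtrsim_{a,c,k}n^{\alpha_{m,k}},\qquad
 \alpha_{m,k}:=\frac12+\frac1{2\sum_{j=0}^m(2/k)^j}>\max\Big\{\frac12,\,1-\frac1k\Big\}.
\]
\end{theorem}

Note that $\alpha_{m,1}=\alpha_m$. The upper bound $n^{2/3}$ at $(a,c)=(0,1)$ is the standard combination of one net with concentration of measure. Chaining through $m$ nets and applying the triangle inequality to each link gives the remainder $n^{\alpha_m}$, but with $c=2m-1$. To locate the jumps, we must show that a link costs $\bs$ rather than $2\bs$, with no loss in this constant. The next theorem does this. For a finite set $K\subset\Real^n$, let $X_K:=\max_{x\in K}\sum_i\eps_ix_i$.

\begin{theorem}\label{thm:dev}
Let $K\subset[-1,1]^n$ be finite and nonempty, and let $\phi:K\to[-1,1]^n$ satisfy $\|\phi(x)-x\|_2\le\rho$ for all $x\in K$. Suppose that $\ber{K}\le B$ and $\ber{\phi(K)}\le B$. Then, for every $d\ge\log2n$,
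\[
 \Prob\Big\{X_K-X_{\phi(K)}>B+C\big(\rho+\sqrt B\big)\sqrt d\Big\}\le e^{-2d}.
\]
\end{theorem}

The diameter of $K$, which is the scale in the usual concentration bound for $X_K$, does not appear. The coefficient of $B$ cannot be lowered, as $K=\{-1,1\}^n$ and $\phi=0$ show.

\begin{remark}
The earlier negative results closest to ours are those of Maurer \cite[Section~6]{M16} and of Foster and Rakhlin \cite[Proposition~1]{FR}. Both concern a fixed outer function of many variables. We know of no earlier lower bound on $\Rem_{n,1}(0,c)$, $c\ge1$, beyond the trivial order $\sqrt n$. The exponents $\alpha_m$ also occur in batched bandit problems \cite{PRCS}, where they solve the same balancing recursion. For $k\ge2$, we prove an upper bound matching Theorem~\ref{thm:k} only in the Gaussian version of the problem with $a=0$ (Proposition~\ref{prop:gauss}).
\end{remark}

Section~\ref{sec:prelim} lists the tools we need, and Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:examples} treats coefficients that grow with $n$, as well as Gaussian complexities. Two auxiliary lemmas are proved in Appendix~\ref{app:aux}.

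\section{Preliminaries}\label{sec:prelim}

All index sets below are finite and nonempty. The functional $\ber{\cdot}$ is nonnegative, monotone under inclusion and invariant under translation. A set of $N$ vectors of norm at most $\sigma$ has Rademacher and Gaussian complexity at most $\sigma\sqrt{2\log N}$. We write $\cB(p,r)$ for the closed Euclidean ball, and we call a set \emph{$r$-separated} if its points are at mutual distances at least $r$.

We begin with Talagrand's concentration and minoration inequalities; see \cite[Section~2]{BL} and \cite[Section~3]{BMM}.

\begin{lemma}\label{lem:conc}
There is a universal constant $C_0$ such that, for $K\subset\cB(0,\sigma)$ and $v>0$,
\[
 \Prob\{|X_K-\ber{K}|>v\}\le2\exp\big(-v^2/(C_0\sigma^2)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:sud}
There is a universal constant $C_1\ge1$ such that every $r$-separated set $P\subset[-1,1]^n$ satisfies $\min\{r\sqrt{\log|P|},\,r^2\}\le C_1\ber{P}$. In particular, if $C_1\ber{P}<r^2$, then $r\sqrt{\log|P|}\le C_1\ber{P}$.
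\end{lemma}

Concentration has the following standard consequence.

\begin{lemma}\label{lem:union}
There is a universal constant $C_2\ge1$ with the following property. If $E_j\subset\cB(p_j,r)$ for $j\le N$ and $P=\{p_1,\dots,p_N\}$, then
\[
 \min_j\ber{E_j}-C_2r\sqrt{\log N}\ \le\ \mathfrak b\Big(\bigcup_jE_j\Big)-\ber{P}\ \le\ \max_j\ber{E_j}+C_2r\sqrt{\log N}.
\]
\end{lemma}

\noindent Indeed, $X_{E_j}=\langle\eps,p_j\rangle+\ber{E_j}+W_j$, where $W_j=X_{E_j-p_j}-\ber{E_j}$. For $N\ge2$, Lemma~\ref{lem:conc} gives $\E\max_j|W_j|\lesssim r\sqrt{\log N}$. The case $N=1$ is trivial.

We use the Bernoulli decomposition theorem of \cite{BL} in the form below. New proofs have recently been given in \cite{LZ,BMM}.

\begin{theorem}[Bednorz--Lata\l a]\label{thm:BL}
For every $P\subset\Real^n$, there are sets $S_r\subset\Real^n$ with $|S_r|\le2^{2^r}$, $r\ge0$, such that each $p\in P$ has an associated point $s\in\Real^n$ with
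\[
 \|p-s\|_1\lesssim\ber{P}\qquad\text{and}\qquad\sum_{r\ge0}2^{r/2}\operatorname{dist}_2(s,S_r)\lesssim\ber{P}.
\]
\end{theorem}

\noindent If $P\subset[-1,1]^n$, we may clip all coordinates of $s$ and of the points of $S_r$ to $[-1,1]$, since this increases neither left-hand side. We then also have
\begin{equation}\label{eq:clip}
 \|p-s\|_2^2\le2\|p-s\|_1\lesssim\ber{P}.
\end{equation}

The entropy estimate we need is due to Kolmogorov and Tikhomirov \cite{KT}.

\begin{lemma}\label{lem:KT}
For $0<\delta\le1$, every $\cF\subset\cL_k$ contains a $\delta$-net for the uniform norm of cardinality at most $\exp(C_k\delta^{-k})$.
\end{lemma}

The last two lemmas are proved in the appendix. The first is a form of the Gilbert--Varshamov bound. The second is a version of \eqref{eq:CR} with leading constant one, and it is needed only for $a>0$.

\begin{lemma}\label{lem:code}
Let $0<p<1$, and let $q\ge8^{1/p}$ and $N\ge1$ be integers. There are $4^N$ words in $\{1,\dots,q\}^N$ such that any two of them agree in fewer than $pN$ positions.
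\end{lemma}

\begin{lemma}\label{lem:one}
If $\cF\subset\cL_1$ and $T\subset[0,1]^n$, then $\ber{\cF(T)}\le\ber{T}+C\sqrt n\log2n$.
\end{lemma}

\section{Proofs of Main Results}\label{sec:proofs}

All our lower bounds come from one construction. We split the coordinates into $M$ levels. On each level, an element of $T$ carries a sign pattern, and fitting this pattern to the noise earns $\Gamma$ on average. The location of the pattern in $[0,1]^k$ encodes the patterns of all earlier levels. A function in $\cF$ amounts to a guess of these patterns, and it reads a level in full only if it has guessed all earlier levels correctly. For a fixed function, fitting one level therefore hides almost all of the later ones. A function chosen after seeing the noise collects all $M$ gains.

\begin{proposition}\label{prop:con}
Let $k,M\ge1$ be integers and $0<\eta\le1$. Put
\[
 \theta=\frac2k,\qquad q=\big\lceil8^{(6M/\eta)^2}\big\rceil,\qquad
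 V=\Big(\frac nM\Big)^{1/(1+\theta+\dots+\theta^{M-1})},\qquad
 \Gamma=\frac{\sqrt{Vn}}{24qM^{3/2}}.
\]
Suppose that
\begin{equation}\label{eq:large}
 V^{\min(1,\theta)^{M-1}}\ge(100qM^2/\eta)^2.
\end{equation}
Then there are finite sets $\cF\subset\cL_k$ and $T\subset[0,1]^{k\times n}$ such that
\[
 \ber{\cF(T)}\ge M\Gamma,\qquad\bs(\cF,T)\le(1+\eta)\Gamma,\qquad\ber{T}\le(1+\eta)M\Gamma.
\]
\end{proposition}

\begin{proof}
Set $p=(\eta/6M)^2$ and $w=\sqrt V/(24qM)$, so that $\Gamma=w\sqrt{n/M}$. Let $D_0=1$ and $D_l=\lfloor V^{1+\theta+\dots+\theta^{l-1}}\rfloor$ for $1\le l\le M$. Then $D_l\le n/M$. Moreover, $D_l\ge\frac12VD_{l-1}^\theta$ and $D_l\ge\frac12V^{\theta^{l-1}}D_{l-1}$. Together with \eqref{eq:large}, this gives
\begin{equation}\label{eq:par}
 w\ge4M/\eta,\qquad D_l\ge(16qMw)^2D_{l-1}^{2/k},\qquad D_l\ge(14q/\eta)^2D_{l-1}.
\end{equation}

\emph{Blocks.} For each level $l$, reserve $D_l$ blocks of $n_l=\lfloor n/(MD_l)\rfloor$ coordinates, all blocks being disjoint. We have $n/(2M)\le D_ln_l\le n/M$. Let $S_{l,j}$ be the sum of the signs $\eps_i$ over block $j$ of level $l$, and let $G_l=\sum_j|S_{l,j}|$. Khintchine's inequality $\E|S_{l,j}|\ge\sqrt{n_l/2}$ \cite{Sz} gives $\E G_l\ge\frac12\sqrt{D_ln/M}$. Define $\delta_l=\Gamma/\E G_l$. By \eqref{eq:par},
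\begin{equation}\label{eq:delta}
 \delta_l\le\frac{2w}{\sqrt{D_l}}\le\frac1{8qMD_{l-1}^{1/k}}.
\end{equation}

\emph{Locations.} Assign to each level its own subcube of $[0,1]^k$ of side $1/M$, with disjoint interiors. By \eqref{eq:delta}, the subcube of level $l$ contains $D_{l-1}$ cubes of side $4q\delta_l$ with disjoint interiors. Index them by $\nu\le D_{l-1}$. In cube $\nu$, divide the central axis parallel to $e_1$ into $q$ equal segments, with midpoints $y_{l,\nu,1},\dots,y_{l,\nu,q}$. For $y=y_{l,\nu,\sigma}$, define
\[
 \varphi_{l,\nu,\sigma}(z)=\big(\delta_l-\|z-y-\delta_le_1\|_2\big)_+-\big(\delta_l-\|z-y+\delta_le_1\|_2\big)_+ ,
\]
so that $\varphi_{l,\nu,\sigma}(y\pm\delta_le_1)=\pm\delta_l$. The balls supporting all these tents lie in $[0,1]^k$ and have disjoint interiors. Hence any sum of distinct functions $\varphi_{l,\nu,\sigma}$ belongs to $\cL_k$ and vanishes at the origin.

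\emph{The sets $\cF$ and $T$.} Let $\Omega=\prod_{l=1}^M\{-1,1\}^{D_l}$. For $x\in\Omega$, write $x_{<l}=(x_1,\dots,x_{l-1})$. Since $D_l\ge2D_{l-1}$ for every $l$, this prefix takes at most $4^{D_{l-1}}$ values. By Lemma~\ref{lem:code}, we can assign words $W_l(x_{<l})\in\{1,\dots,q\}^{D_{l-1}}$ to the prefixes so that the words of distinct prefixes agree in fewer than $pD_{l-1}$ positions. Assign each block $j$ of level $l$ to a position $\nu(l,j)\le D_{l-1}$, using each position at most $2D_l/D_{l-1}$ times.

For $x\in\Omega$ and a coordinate $i$ in block $j$ of level $l$, put
\[
 t(x)_i=y_{l,\nu,W_l(x_{<l})_\nu}+\delta_lx_{l,j}e_1,\qquad\nu=\nu(l,j).
\]
Put $t(x)_i=0$ for the unused coordinates. For $s\in\Omega$, put
\[
 f_s=\sum_{l=1}^M\sum_{\nu=1}^{D_{l-1}}\varphi_{l,\nu,W_l(s_{<l})_\nu}.
\]
Let $T=\{t(x):x\in\Omega\}$ and $\cF=\{f_s:s\in\Omega\}$. By construction,
\begin{equation}\label{eq:proc}
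 \sum_{i=1}^n\eps_if_s(t(x)_i)=\sum_{l=1}^M\delta_l\sum_{j=1}^{D_l}x_{l,j}S_{l,j}\,
 \mathbf 1\big\{W_l(s_{<l})_{\nu(l,j)}=W_l(x_{<l})_{\nu(l,j)}\big\}.
\end{equation}
Taking $s=x$, with $x_{l,j}$ a sign of $S_{l,j}$, gives $\ber{\cF(T)}\ge\sum_l\delta_l\E G_l=M\Gamma$.

\emph{A fixed function.} Fix $s$. Given $x$, let $l_*$ be the first level with $x_l\ne s_l$, and let $l_*=M$ if there is none. A level $l<l_*$ contributes $\delta_l\sum_js_{l,j}S_{l,j}$ to \eqref{eq:proc}. Level $l_*$ contributes at most $\delta_{l_*}G_{l_*}$. On a level $l>l_*$, the two prefixes differ, so at most $2pD_l$ of the indicators are nonzero. By the Cauchy--Schwarz inequality, the maximum of \eqref{eq:proc} over $x$ is therefore at most
\[
 \Gamma+\sum_{l=1}^M\bigg[\,|\delta_lG_l-\Gamma|+\delta_l\Big|\sum_js_{l,j}S_{l,j}\Big|+\delta_l\Big(2pD_l\sum_jS_{l,j}^2\Big)^{1/2}\bigg].
\]
The first two terms in the bracket are absolute values of centered variables of variance at most $\delta_l^2n/M\le\Gamma^2/w^2$. By \eqref{eq:delta}, the third has mean at most $\delta_l\sqrt{2pD_ln/M}\le3\sqrt p\,\Gamma$. Thus
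\[
 \ber{f_s(T)}\le\Gamma\big(1+2M/w+3M\sqrt p\big)\le(1+\eta)\Gamma.
\]

\emph{The inner set.} Only the first row of $t(x)$ depends on $x$. The terms $\delta_lx_{l,j}$ contribute at most $M\Gamma$ to $\ber{T}$. After a translation, the locations on level $l$ form a set of at most $4^{D_{l-1}}$ vectors of norm at most $4q\delta_l\sqrt{n/M}$. By \eqref{eq:delta} and \eqref{eq:par}, their contribution is at most
\[
 4q\delta_l\sqrt{n/M}\,\sqrt{2D_{l-1}\log4}\le14q\,\Gamma\sqrt{D_{l-1}/D_l}\le\eta\Gamma.
\]
Summing over the levels gives $\ber{T}\le(1+\eta)M\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:k}}

Suppose that $(1-a)M-c\ge\gamma>0$, and take $\eta=\gamma/(2M)$. If \eqref{eq:large} holds, Proposition~\ref{prop:con} gives
\begin{equation}\label{eq:lower}
 \Rem_{n,k}(a,c)\ge\big(M-(1+\eta)(M-\gamma)\big)\Gamma\ge\gamma\Gamma/2.
\end{equation}
Choose $M=m+1$ and $\gamma=(1-a)M-c$, which is positive by the definition of $m$. Then \eqref{eq:large} holds for all $n\ge n_0(a,c,k)$, and $\Gamma\asymp_{a,c,k}n^{\alpha_{m,k}}$. For the remaining values of $n$, take $T$ to be a single point and $\cF$ to consist of the constants $\pm1$. This gives $\Rem_{n,k}(a,c)\ge\E|\sum_i\eps_i|\ge1$. \qed

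\subsection{Proof of Theorem \ref{thm:dev}}

We sort the points of $K$ by the amount $\tau$ by which the complexity of a small ball around them falls short of $B$. Within one class, the coarse structure has complexity $O(\tau)$. This lets us cut the class into pieces whose fluctuations are an arbitrarily small fraction of $\tau$. On each piece, the mean of the difference of the two suprema is below $B$ by a fixed fraction of $\tau$, which pays for the fluctuations.

We may assume that $B=\max\{\ber{K},\ber{\phi(K)}\}$, so that $B\le n$. Replacing $\rho$ by $\rho+\sqrt B$, we may also assume that $B\le\rho^2$. The case $\rho=0$ is trivial, so let $\rho>0$. Put
\[
 R=4C_1\rho,\qquad R'=2C_1C_2R.
\]
Then $C_1B<(R/2)^2$. The second assertion of Lemma~\ref{lem:sud} therefore applies to every $r$-separated subset of $K$ or of $\phi(K)$ with $r\ge R/2$.

For $x\in K$, define the deficit
\[
 \Delta(x)=B-\ber{K\cap\cB(x,R)}\in[0,B].
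\]
Let $H_0=\{x:\Delta(x)\le\rho\}$, and let $H_j=\{x:2^{j-1}\rho<\Delta(x)\le2^j\rho\}$ for $j\ge1$. Since $B/\rho\le\sqrt B\le\sqrt n$, at most $2n\le e^d$ of these classes are nonempty. Fix a nonempty class $H=H_j$ and put $\tau=2^j\rho$.

\medskip\noindent\emph{Step 1: a coarse net of $H$ has small complexity.}
This step is Talagrand's growth argument (cf.\ \cite[Proposition~2.8]{BL}). Let $P$ be a maximal $R'$-separated subset of $H$. Apply the lower bound of Lemma~\ref{lem:union} to the sets $K\cap\cB(p,R)$, $p\in P$, and then apply Lemma~\ref{lem:sud}. This yields
\[
 B\ge\ber{K}\ge\ber{P}+B-\tau-C_2R\sqrt{\log|P|}\ge B-\tau+\tfrac12\ber{P}.
\]
Hence $\ber{P}\le2\tau$.

\medskip\noindent\emph{Step 2: every subset of $H$ gains a fraction of $\tau$.}
Let $C_3=1+4C_1C_2$. We claim that every nonempty $E\subset H$ satisfies
\begin{equation}\label{eq:gain}
 \ber{E}-\ber{\phi(E)}\le B+\rho-\frac{\tau}{2C_3}.
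\end{equation}
For $j=0$, this follows from $\ber{E}\le B$ and $\tau=\rho$. For $j\ge1$, let $Q$ be a maximal $R$-separated subset of $E$. The points $\phi(z)$, $z\in Q$, are at mutual distances at least $R-2\rho\ge R/2$. Lemma~\ref{lem:sud} gives
\[
 R\sqrt{\log|Q|}\le2C_1\ber{\phi(E)}.
\]
The sets $K\cap\cB(z,R)$, $z\in Q$, cover $E$. Each of them lies in $\cB(\phi(z),2R)$ and has complexity at most $B-\tau/2$. By the upper bound of Lemma~\ref{lem:union},
\[
 \ber{E}\le\ber{\phi(Q)}+B-\frac\tau2+2C_2R\sqrt{\log|Q|}\le B-\frac\tau2+C_3\ber{\phi(E)}.
\]
Average this inequality with $\ber{E}\le B$, using the weights $1/C_3$ and $1-1/C_3$. This proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 3: cutting $H$ into pieces.}
Apply Theorem~\ref{thm:BL} to $P$. Every $x\in H$ is within distance $R'$ of $P$, and $\ber{P}\le B\le\rho^2$. By \eqref{eq:clip} and Step~1, there is a universal constant $C_4$ such that each $x\in H$ has an associated point $s$ with
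\[
 \|x-s\|_2\le C_4\rho,\qquad\sum_{r\ge0}2^{r/2}\operatorname{dist}_2(s,S_r)\le C_4\tau.
\]
Let $r_0$ be the least positive integer with $2^{r_0}\ge d$, so that $2^{r_0}\le3d$. Let $N$ be a universal positive integer, to be chosen below. Among the $N$ terms of the sum with $r_0\le r<r_0+N$, at least one is at most $C_4\tau/N$. Consequently $H$ is covered by the pieces
\[
 E=H\cap\cB\big(y,\ C_4\rho+C_42^{-r/2}\tau/N\big),\qquad y\in S_r,\quad r_0\le r<r_0+N.
\]
We discard the empty pieces.

\medskip\noindent\emph{Step 4: the union bound.}
For a piece $E$ with center $y\in S_r$, both $E-y$ and $\phi(E)-y$ lie in $\cB(0,\sigma_r)$, where
\[
 \sigma_r=(C_4+1)\rho+C_42^{-r/2}\tau/N.
\]
Also $X_E-X_{\phi(E)}=X_{E-y}-X_{\phi(E)-y}$. Put $C_5=2\sqrt{8C_0}$. By Lemma~\ref{lem:conc} and \eqref{eq:gain}, outside an event of probability at most $4e^{-8\cdot2^r}$,
\begin{align*}
 X_E-X_{\phi(E)}&\le\ber{E}-\ber{\phi(E)}+C_5\sigma_r2^{r/2}\\
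 &\le B+\rho+C_5(C_4+1)\rho\,2^{r/2}+\tau\Big(\frac{C_4C_5}N-\frac1{2C_3}\Big).
\end{align*}
Choose $N=\lceil2C_3C_4C_5\rceil$. The last term is then nonpositive. Since $2^r\le3\cdot2^Nd$, the right-hand side is at most $B+C\rho\sqrt d$.

The probability that this bound fails for some piece of some class is at most
\[
 e^d\sum_{r\ge r_0}2^{2^r}\cdot4e^{-8\cdot2^r}\le8e^{-6d}\le e^{-2d}.
\]
The pieces cover $K$, and $X_{\phi(E)}\le X_{\phi(K)}$ for each of them. Hence $X_K-X_{\phi(K)}\le\max_E(X_E-X_{\phi(E)})$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound is the case $k=1$ of Theorem~\ref{thm:k}. For the upper bound, write $B=\bs(\cF,T)$. We first show that for every integer $m\ge0$ there is a constant $\Lambda_m$, depending only on $m$, such that
\begin{equation}\label{eq:stair}
 \ber{\cF(T)}\le mB+\Lambda_mn^{\alpha_m}.
\end{equation}
For $m=0$, this holds with $\Lambda_0=1$. For $m\ge1$, put
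\[
 u=n^{\alpha_m-1/2},\qquad\delta_j=u^{-(2^{j+1}-2)}\quad(0\le j\le m).
\]
Then $u^{2^{m+1}-1}=\sqrt n$, and
\[
 \delta_0=1,\qquad\delta_{j-1}\delta_j^{-1/2}=u,\qquad\delta_m=u/\sqrt n.
\]
For $1\le j\le m$, Lemma~\ref{lem:KT} provides a $\delta_j$-net $\cF_j\subset\cF$ with $\log|\cF_j|\le d_j:=C/\delta_j+\log2n$. Lemma~\ref{lem:union}, with all centers at the origin, and the net property give
\[
 \ber{\cF_1(T)}\le B+C_2\sqrt{nd_1},\qquad\ber{\cF(T)}\le\ber{\cF_m(T)}+n\delta_m.
\]

Now let $2\le j\le m$ and $f\in\cF_j$. Choose $h\in\cF_{j-1}$ with $\|f-h\|_\infty\le\delta_{j-1}$. For each $x\in K:=f(T)$, choose one $t\in T$ with $f(t)=x$, and put $\phi(x)=h(t)$. Theorem~\ref{thm:dev} applies with $\rho=\delta_{j-1}\sqrt n$ and $d=d_j$. Take a union bound over $f\in\cF_j$. With probability at least $1-e^{-d_j}\ge1-1/(2n)$, we obtain
\[
 X_{\cF_j(T)}-X_{\cF_{j-1}(T)}\le B+C\big(\delta_{j-1}\sqrt n+\sqrt B\big)\sqrt{d_j}.
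\]
The left-hand side never exceeds $2n$, so its mean exceeds the right-hand side by at most $1$. Summing over $j$ gives, with a universal constant $C$,
\begin{equation}\label{eq:master}
 \ber{\cF(T)}\le mB+Cm\sqrt n\big(u+\sqrt{\log2n}\big)+C\sqrt B\sum_{j=1}^m\big(u^{2^j-1}+\sqrt{\log2n}\big).
\end{equation}
We have $\sqrt{\log2n}\lesssim_mu$ and $u^{2^m-1}=(\sqrt n/u)^{1/2}$. It follows that
\begin{equation}\label{eq:fixed}
 \ber{\cF(T)}-mB\lesssim_mu\sqrt n+\big(B\sqrt n/u\big)^{1/2}.
\end{equation}

We now prove \eqref{eq:stair} by induction on $m$. If $B\ge\Lambda_{m-1}n^{\alpha_{m-1}}$, the inequality for $m-1$ already gives $\ber{\cF(T)}\le mB$. Otherwise,
\[
 B\le\Lambda_{m-1}\,u^{(2^{m+1}-1)/(2^m-1)}\sqrt n\le\Lambda_{m-1}u^3\sqrt n.
\]
In this case the right-hand side of \eqref{eq:fixed} is $\lesssim_mu\sqrt n=n^{\alpha_m}$. This proves \eqref{eq:stair}.

Finally, take $m=\lfloor c/(1-a)\rfloor$. Add $a$ times the inequality of Lemma~\ref{lem:one} to $1-a$ times \eqref{eq:stair}. Since $(1-a)m\le c$, we get
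\[
 \ber{\cF(T)}\le a\,\ber{T}+cB+C\sqrt n\log2n+\Lambda_mn^{\alpha_m}.
\]
As $\alpha_m>1/2$, the proof is complete. \qed

\section{Examples}\label{sec:examples}

We first return to the setting of \cite[Theorem~4]{GRS} and \cite[Proposition~2]{CR}. Let $\cG$ be a class of $[0,1]$-valued functions, and let $z_1,\dots,z_n$ be distinct sample points. The empirical Rademacher complexity of $\cG$ is $\hat{\mathcal R}_n(\cG)=\ber{T}/n$, where $T=\{(g(z_i))_{i\le n}:g\in\cG\}$. Every $T\subset[0,1]^n$ arises in this way. For $\cF\subset\cL_1$, Theorem~\ref{thm:main} gives, for example,
\[
 \hat{\mathcal R}_n(\cF\circ\cG)\le2\sup_{f\in\cF}\hat{\mathcal R}_n(f\circ\cG)+Cn^{-3/7}.
\]
Lowering the factor $2$ to $1.99$ worsens the optimal rate to $n^{-1/3}$. Raising it to $2.99$ does not improve the rate. To come within a logarithm of $n^{-1/2}$, the factor must grow with $n$. We can identify this growth together with its leading constant.

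\begin{proposition}\label{prop:loglog}
Fix $0\le a<1$.
\begin{enumerate}
\item If $n\ge4$ and $c\ge(1-a)(\log_2\log_2n+2)$, then $\Rem_{n,1}(a,c)\lesssim\sqrt n\log n$.
\item If $0<\lambda<1$, $n\ge n_0(a,\lambda)$ and $0\le c\le\lambda(1-a)\log_2\log_2n$, then
\[
 \Rem_{n,1}(a,c)\ge\sqrt n\,\exp\big((\log n)^{1-\lambda}/C\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, take $m=\lceil\log_2\log_2n\rceil$ in \eqref{eq:master}. Then $2^{1/8}\le u\le2^{1/2}$. Comparison with a geometric series shows that the sum in \eqref{eq:master} is $\lesssim n^{1/4}$. The last term of \eqref{eq:master} is therefore at most $B+C\sqrt n$, and
\[
 \ber{\cF(T)}\le(m+1)B+C\sqrt n\log n.
\]
Combine this with Lemma~\ref{lem:one} as before.

For the second part, use \eqref{eq:lower} with $k=1$, $M=\lceil\lambda\log_2\log_2n\rceil+1$ and $\gamma=1-a$. For large $n$,
\[
 \log V=\frac{\log(n/M)}{2^M-1}\gtrsim(\log n)^{1-\lambda},\qquad\log q\lesssim_aM^4\lesssim(\log\log n)^4.
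\]
Hence, for large $n$, condition \eqref{eq:large} holds and $\gamma\Gamma/2\ge\sqrt n\,V^{1/4}$.
\end{proof}

Our second example shows that the exponents of Theorem~\ref{thm:k} are exact in every dimension for Gaussian complexities, when $a=0$. Here a projection argument replaces Theorem~\ref{thm:dev}. It relies on the Sudakov--Fernique inequality, which fails for Bernoulli processes. Put $\gs(\cF,T)=\sup_{f\in\cF}\gau{f(T)}$.

\begin{proposition}\label{prop:gauss}
Let $k\ge1$, $c\ge0$ and $m=\lfloor c\rfloor$. Then, with the supremum over finite $\cF\subset\cL_k$ and $T\subset[0,1]^{k\times n}$,
\[
 \sup_{\cF,T}\big\{\gau{\cF(T)}-c\,\gs(\cF,T)\big\}\asymp_{c,k}n^{\alpha_{m,k}}.
\]
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:con} uses only independence, the first two moments of the noise, the bound $\E|S_{l,j}|\ge\sqrt{n_l/2}$, and the maximal inequality for finite sets. All of these hold for standard Gaussian noise. The lower bound thus follows as in the proof of Theorem~\ref{thm:k}.

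For the upper bound, let $\theta=2/k$, $u=n^{\alpha_{m,k}-1/2}$ and $\delta_j=u^{-(\theta+\dots+\theta^j)}$, with $\delta_0=1$. Then $\delta_{j-1}\delta_j^{-k/2}=u$ and $n\delta_m=u\sqrt n$. Let $\cF_0=\{0\}$, and for $1\le j\le m$ let $\cF_j\subset\cF$ be a $\delta_j$-net from Lemma~\ref{lem:KT}.

Given $f\in\cF_j$, choose $h\in\cF_{j-1}$ with $\|f-h\|_\infty\le\delta_{j-1}$. Let $\Pi$ be the Euclidean projection onto the convex hull of $h(T)$, and put $E_f=\{x-\Pi x:x\in f(T)\}$. This set lies in $\cB(0,\delta_{j-1}\sqrt n)$. The map $x\mapsto x-\Pi x$ is $1$-Lipschitz, and such maps do not increase Gaussian complexity by the Sudakov--Fernique inequality \cite{LT}. Hence $\gau{E_f}\le\gs(\cF,T)$. Since
\[
 \cF_j(T)\subset\operatorname{conv}\cF_{j-1}(T)+\bigcup_{f\in\cF_j}E_f,
\]
Gaussian concentration gives, as in Lemma~\ref{lem:union},
\[
 \gau{\cF_j(T)}\le\gau{\cF_{j-1}(T)}+\gs(\cF,T)+C_ku\sqrt n.
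\]
Sum over $j\le m$ and use $\gau{\cF(T)}\le\gau{\cF_m(T)}+n\delta_m$.
\end{proof}

\appendix
\section{Auxiliary results and proofs}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:code}}

At most $2^Nq^{(1-p)N}\le4^{-N}q^N$ words agree with a given word in $pN$ or more positions. Choose words one at a time, each time deleting all words that agree with the chosen one in at least $pN$ positions. This process runs for at least $4^N$ steps. \qed

\subsection{Proof of Lemma \ref{lem:one}}

We use the coordinate replacement argument of Maurer \cite{M16}, with an auxiliary process indexed by $\cF$. By Lemma~\ref{lem:KT}, for each $j\ge1$ there is a partition $\cP_j$ of $\cF$ into cells of uniform diameter at most $2^{1-j}$, with $\log|\cP_j|\lesssim2^j$. Draw $J$ with $\Prob\{J=j\}=2^{-j}$, and give the cells of $\cP_J$ independent uniform signs. Let $\zeta(f)$ be three times the sign of the cell containing $f$.

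Let $f,f'\in\cF$ with $\Delta:=\|f-f'\|_\infty\in(0,2]$. Let $j\ge1$ be minimal with $2^{1-j}<\Delta$. Then $\Prob\{J\ge j\}=2^{1-j}\ge\Delta/2$, and on this event $f$ and $f'$ lie in different cells. Thus $|\zeta(f)-\zeta(f')|=6$ with probability at least $\Delta/4$. For $z,z'\in[0,1]$ and an independent sign $\eps$, it follows that
\begin{align}
 \E\big|\eps(z-z')+\zeta(f)-\zeta(f')\big|&=\E\max\big\{|z-z'|,\,|\zeta(f)-\zeta(f')|\big\}\notag\\
 &\ge|z-z'|+\tfrac54\Delta\ge|f(z)-f'(z')|.\label{eq:pair}
\end{align}
The conclusion also holds when $f=f'$.

Let $\Psi$ be any real function of $\omega=(f,t)\in\cF\times T$. Every integrable symmetric process $\psi$ on this set satisfies
\[
 2\,\E\max_\omega\{\Psi(\omega)+\psi(\omega)\}=\E\max_{\omega,\omega'}\big\{\Psi(\omega)+\Psi(\omega')+|\psi(\omega)-\psi(\omega')|\big\}.
\]
Apply this identity to $\psi(\omega)=\eps f(t_i)$, for which the maximum on the right is deterministic. Apply it also to $\psi(\omega)=\eps t_i+\zeta(f)$. Jensen's inequality and \eqref{eq:pair} then give
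\[
 \E\max_\omega\{\Psi(\omega)+\eps f(t_i)\}\le\E\max_\omega\{\Psi(\omega)+\eps t_i+\zeta(f)\}.
\]
Use this for $i=1,\dots,n$ in turn, conditioning on all other terms and taking independent copies $(J_i,\zeta_i)$ of $(J,\zeta)$. We obtain
\[
 \ber{\cF(T)}\le\ber{T}+\E\max_{f\in\cF}\sum_{i=1}^n\zeta_i(f).
\]
Let $N_j=|\{i:J_i=j\}|$, so that $\E N_j=n2^{-j}$. Condition on $(J_i)$ and treat each value of $j$ separately. The last term is at most
\[
 3\sum_{j\ge1}\E\min\Big\{N_j,\sqrt{2N_j\log|\cP_j|}\Big\}\lesssim\sum_{j\ge1}\min\{n2^{-j},\sqrt n\}\lesssim\sqrt n\log2n,
\]
which proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem{BL} W.~Bednorz and R.~Lata\l a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180(3):1167--1203, 2014.

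\bibitem{BMM} W.~Bednorz, R.~Martynek, and R.~Meller. A short proof of the Bernoulli decomposition theorem. arXiv:2609.21476, 2026.

\bibitem{CR} Y.~Chu and M.~Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

\bibitem{FR} D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

\bibitem{GRS} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. arXiv:1712.06541.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LZ} J.~Liu and I.~Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

\bibitem{M14} A.~Maurer. A chain rule for the expected suprema of Gaussian processes. In \emph{Algorithmic Learning Theory}, pages 245--259, 2014.

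\bibitem{M16} A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 44(2):660--681, 2016.

\bibitem{Sz} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58(2):197--208, 1976.

\end{thebibliography}

\end{document}
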